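\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}

\title{Dynamical Systems for Quadratic Programs:\\ A Spectral Threshold for Convergence and Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projection dynamical system for minimizing a quadratic function over a compact convex subset of $\R^n$, $n\ge3$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the Hessian $Q$. If $\lambda_1<0$ and $\lambda_2\le0$, we construct a linear term and a feasible set, given by a box and one smooth convex inequality, for which no trajectory starting in the interior converges. It follows that the ratio of trajectory length to diameter is unbounded over polytopes. For every other $Q$, this ratio is bounded in terms of $Q$ and the decomposition parameter $\rho$ alone, so all trajectories converge. The best bound has order $\lambda_2^{-1/2}$ as $\lambda_2\downarrow0$ with $\lambda_1<0$, $\|Q\|$ and $\rho$ fixed. It has order $\ln(1/\rho)$ as $\rho\downarrow0$ when $Q\neq0$ is singular and positive semidefinite. The same threshold holds for the projection DC algorithm with $\rho>\max\{0,\lambda_n\}$.
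\end{abstract}

\section{Introduction}

We are concerned with the \textit{quadratic program}
\begin{equation}\label{QP}
\min\Big\{f(x)=\frac12x^\top Qx+q^\top x\ \Big|\ x\in C\Big\},
\end{equation}
where $Q\in\R^{n\times n}$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$, $q\in\R^n$, and $C\subset\R^n$ is nonempty, compact and convex. Under linear constraints, $C$ is a polytope.

The projection DC algorithm (DCA) for \eqref{QP}, see \cite{PLA}, is the iteration
\begin{equation}\label{DCA}
x^{k+1}=P_C\Big(x^k-\frac1\rho(Qx^k+q)\Big),\qquad x^0\in C,
\end{equation}
where $P_C$ is the metric projection and $\rho>\max\{0,\lambda_n\}$. Its continuous counterpart is
\begin{equation}\label{DS}
\dot x(t)=\frac1\eta\Big[P_C\Big(x(t)-\frac1\rho\big(Qx(t)+q\big)\Big)-x(t)\Big],\qquad x(0)=x^0\in C,
\end{equation}
with $\rho,\eta>0$. This system goes back to Antipin \cite{Antipin}. Pappalardo, Thieu and Yen \cite{PTY} applied it to indefinite quadratic programs and asked when its trajectories converge to Karush-Kuhn-Tucker (KKT) points. Thieu \cite{Thieu} treated polyhedral sets on which $f$ is bounded below. He showed, for \emph{every} $\rho>0$, that $\dot x$ is square integrable and that the trajectory approaches one connected component of the KKT set.

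Convergence to a single point is known in two situations. In the first, $C$ has some structure. Sequences \eqref{DCA} converge on polytopes by an error bound \cite{LT,Tuan}, and the Kurdyka-\L ojasiewicz property yields convergence for discrete schemes \cite{ABS}, for \eqref{DS} with large $\rho$ \cite{BC}, and for a smooth DCA flow \cite{Niu}. These arguments give no estimate that is uniform in $C$. In the second situation, $f$ is convex. Then \eqref{DS} converges for every $C$ and $\rho$ \cite{Antipin,Bolte}, and the length of \eqref{DCA} is at most a dimensional constant times $\diam C$ \cite{BD,DDDL}.

We determine how far the conclusions of \cite{Thieu} can be strengthened uniformly in the constraints. Let $\LL(Q,\rho)$ be the supremum of
\[
\frac1{\diam C}\int_0^{\infty}\|\dot x(t)\|\,dt
\]
over all $q$, all polytopes $C$ with more than one point, and all $x^0\in C$. The number of constraints is not restricted. For $n\ge3$ and every $\rho>0$, we prove the following.
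\begin{itemize}
\item If $\lambda_1<0$ and $\lambda_2\le0$, then $\LL(Q,\rho)=+\infty$. Moreover, for a suitable $q$ and a box cut by one smooth convex inequality, every trajectory starting in the interior clusters at a whole arc of global solutions.
\item If $\lambda_1<0<\lambda_2$, then
\[
\frac1{12}\sqrt{\frac{|\lambda_1|}{\lambda_2}}\le\LL(Q,\rho)\le9\Big(1+\frac{\|Q\|}\rho\Big)^{3/2}\sqrt{\frac\rho{\lambda_2}}.
\]
\item If $\lambda_1\ge0$, then $\LL(Q,\rho)\le K_n\ln(2+\lambda_n/\rho)$, where $K_n$ depends only on $n$. If $\lambda_1=0$ and $\lambda_n>36\rho$, then $\LL(Q,\rho)\ge\frac1{24}\ln\frac{\lambda_n}{36\rho}$.
\end{itemize}
Hence convergence holds for all $q$ and all compact convex sets exactly when $\lambda_1\ge0$ or $\lambda_2>0$. A single negative eigenvalue is harmless if $Q$ is nonsingular, but not if $Q$ is singular. The last item measures the cost of removing the condition $\rho>\lambda_n$, as is done in \cite{Thieu}. To our knowledge, the characterization and these bounds are new.

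Nonconvergent gradient curves of smooth functions are classical \cite{PdM,AMA}. Our example follows their idea of an infinitely long valley in a flat function. Here the objective is quadratic with a prescribed Hessian, possibly of rank one, so the valley has to lie in the boundary of a convex set. Zigzagging also underlies the Frank-Wolfe counterexamples of \cite{BCP}. On the positive side, the principle that one degenerate direction cannot prevent convergence is known for smooth gradient-like systems \cite{HR}. Our estimate for $\lambda_2>0$ is global and needs no regularity of $C$. For convex $f$ we use the theory of self-contracted curves \cite{MP,DDDL,DDD}.

Section~\ref{S2} collects basic properties of \eqref{DS}. Section~\ref{S3} contains the nonconvergence theorem, the upper bounds, and the extension to DCA. The two finite lower bounds are proved by the examples of Section~\ref{S4}, and Section~\ref{S5} lists some open questions.

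\section{Preliminaries}\label{S2}

The Euclidean norm and the associated operator norm are denoted by $\|\cdot\|$, and $D=\diam C$. We use orthonormal coordinates in which $Q$ is diagonal, with $Qe_i=\lambda_ie_i$.

\begin{definition}
A point $x\in C$ is a \textit{KKT point} of \eqref{QP} if $\ip{Qx+q}{w-x}\ge0$ for all $w\in C$. We write $C_*$ for the set of these points.
\end{definition}

The set $C_*$ consists of the equilibria of \eqref{DS}. The right-hand side of \eqref{DS} is globally Lipschitz, so there is a unique $C^1$ solution on $\R_+$. Rescaling time and replacing $(Q,q)$ by $(Q/\rho,q/\rho)$, we can reduce to $\rho=\eta=1$. In particular, $\LL$ does not depend on $\eta$, and $\LL(Q,\rho)=\LL(Q/\rho,1)$. When $\rho=\eta=1$, we put
\[
W=I-Q,\qquad u=Wx-q,\qquad p=P_C(u),\qquad v=p-x=\dot x.
\]
For $t'\ge t$, variation of constants gives
\begin{equation}\label{voc}
x(t')-x(t)=\int_t^{t'}e^{\sigma-t'}\big(p(\sigma)-x(t)\big)\,d\sigma .
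\end{equation}
Thus $x(t')$ is an average of $x^0$ and points of $C$. So the trajectory stays in $C$ and $\|v\|\le D$. Consequently, $x,u,p,v$ are Lipschitz functions of $t$.

It is shown in \cite{Thieu} that $f$ decreases along $x(\cdot)$. We need its decrease along $p(\cdot)$, which is the analogue of Hopfield's energy inequality \cite{Hopfield}.

\begin{lemma}\label{basic}
Let $\rho=\eta=1$.
\begin{itemize}
\item[{\rm(a)}] For every $w\in C$,
\begin{equation}\label{VI}
f(w)\ge f(p)-\ip{Wv}{w-p}+\tfrac12\ip{Q(w-p)}{w-p}.
\end{equation}
\item[{\rm(b)}] Almost everywhere, $\frac d{dt}f(p)=-\ip{Wv}{\dot p}\le-\|\dot p\|^2$.
\item[{\rm(c)}] The function $E=f(p)+\frac12\|v\|^2$ satisfies $\dot E\le-\frac34\|v\|^2$ almost everywhere. Moreover, $v(t)\to0$, and all cluster points of $x(\cdot)$ lie in $C_*$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $p-u=\nabla f(p)+Wv$ and $\ip{p-u}{w-p}\ge0$ for $w\in C$. Expanding $f$ at $p$ gives (a).

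Let $p$ be differentiable at $t>0$. The function $t'\mapsto\ip{p(t)-u(t)}{p(t')}$ is minimal at $t'=t$, so $\ip{\nabla f(p)+Wv}{\dot p}=0$. Since $P_C$ is firmly nonexpansive and $\dot u=Wv$, we also have $\ip{Wv}{\dot p}\ge\|\dot p\|^2$. This proves (b).

As $\dot v=\dot p-v$, we get $\dot E\le-\|\dot p\|^2+\ip v{\dot p}-\|v\|^2\le-\frac34\|v\|^2$. Since $E$ is bounded, the Lipschitz function $v$ is square integrable and therefore tends to $0$. So every cluster point is an equilibrium.
\end{proof}

The next lemma links polytopes with general convex sets.

\begin{lemma}\label{approx}
For every $q$ and every compact convex set $C$ with $D>0$, each trajectory of \eqref{DS} has length at most $\LL(Q,\rho)D$.
\end{lemma}

\begin{proof}
Take polytopes $C_j\supset C$ at Hausdorff distance $\delta_j\to0$ from $C$. For every $u\in\R^n$,
\[
\|P_{C_j}(u)-P_C(u)\|^2\le d(u,C)^2-d(u,C_j)^2\le2\delta_j\,d(u,C).
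\]
By Gronwall's inequality, the trajectories for $C_j$ starting at $x^0$ converge to the trajectory for $C$, uniformly on bounded intervals. Length is lower semicontinuous under this convergence, and $\diam C_j\to D$.
\end{proof}

\section{Main Results}\label{S3}

We begin with the negative result.

\begin{theorem}\label{T1}
Let $n\ge3$, $\lambda_1<0$ and $\lambda_2\le0$. There exist $q\in\R^n$ and a compact convex set $C$ with nonempty interior such that the following hold.
\begin{itemize}
\item[{\rm(a)}] $C$ is the part of a box where $G\le0$, with $G$ of class $C^\infty$ near the box and convex on it.
\item[{\rm(b)}] $C_*$ is a nondegenerate smooth arc, and it is the solution set of \eqref{QP}.
\item[{\rm(c)}] For all $\rho,\eta>0$ and all $x^0\in\operatorname{int}C$, the set of cluster points of the trajectory of \eqref{DS} is $C_*$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to treat $n=3$. For $n>3$, multiply the set by $[0,1]^{n-3}$ and take $q_i>|\lambda_i|$ for $i>3$. The problem and the system then split, and the origin is the only KKT point of the second factor.

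\smallskip\noindent\textit{Step 1: the feasible set.} Write $x=(s,y,z)$ and define
\[
F(s,y)=e^{-1/s}\Big[1+\big(y-\sin(s^{-2})\big)^2\Big],\qquad
\Phi(s,y)=F(s,y)+\tfrac12|\lambda_1|s^2+\tfrac12|\lambda_2|y^2 .
\]
Here $F$ and $e^{-1/s}$ are understood to be $0$ for $s\le0$, so $F$ is $C^\infty$. For $0<s\le1$ and $|y|\le1$, there is an absolute constant $K$ with
\[
F_{yy}=2e^{-1/s},\quad |F_y|\le4e^{-1/s},\quad |F_{sy}|\le Ks^{-3}e^{-1/s},\quad |F_{ss}|\le Ks^{-6}e^{-1/s}.
\]
Hence $\ip{\nabla^2F\,d}d\ge e^{-1/s}\big[d_2^2-(K+K^2)s^{-6}d_1^2\big]$ for $d\in\R^2$. If $s_0\in(0,1]$ is small enough, then on $R=[0,s_0]\times[-1,1]$ we have
\[
\ip{\nabla^2\Phi\,d}d\ge\tfrac12|\lambda_1|d_1^2+\big(|\lambda_2|+e^{-1/s}\big)d_2^2 .
\]
On $R$, the derivative $\Phi_s$ is bounded and $|\Phi_y|\le4(|\lambda_2|+e^{-1/s})$. So there is $K'$ such that
\begin{equation}\label{Phi}
\ip{\nabla\Phi}d^2\le K'\ip{\nabla^2\Phi\,d}d\quad\text{on }R\text{ for all }d\in\R^2.
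\end{equation}

Put $q=(0,0,\Lambda)$ and $h(z)=\Lambda z+\frac12\lambda_3z^2$. Choose $\Lambda$ so large that $h'\ge1$ and $(h')^2\ge|\lambda_3|K'$ on $[-1,1]$, and $h(1)>\max_R\Phi$. The equation $h(H)=\Phi$ defines a $C^\infty$ function $H$ near $R$ with $0\le H<1$ on $R$. Differentiating twice gives
\[
h'(H)\nabla^2H=\nabla^2\Phi-\frac{\lambda_3}{h'(H)^2}\nabla\Phi\,\nabla\Phi^\top .
\]
By \eqref{Phi}, $H$ is convex on $R$. Thus (a) holds for
\[
C=\big\{(s,y,z)\in R\times[0,1]\ \big|\ H(s,y)-z\le0\big\}.
\]
On this set,
\begin{equation}\label{fF}
f(s,y,z)=F(s,y)+h(z)-h\big(H(s,y)\big)\ge F(s,y)\ge0 .
\end{equation}

\smallskip\noindent\textit{Step 2: the KKT set.} By \eqref{fF}, the solution set is the arc $\{(0,y,H(0,y))\mid|y|\le1\}$. A point above the graph of $H$ is not a KKT point, since $-e_3$ is a feasible descent direction.

Consider a point of the graph with $s>0$. There is a segment in $R$, issuing from $(s,y)$, along which $F$ has negative initial derivative. Indeed, move towards $(s,\sin(s^{-2}))$ if $y\ne\sin(s^{-2})$, and towards $(0,y)$ otherwise. The lift of this segment to the graph is a smooth curve in $C$ on which $f=F$. So the point is not in $C_*$, and (b) follows.

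\smallskip\noindent\textit{Step 3: the projection.} Let $\rho>0$, $x\in C$, $u=x-\nabla f(x)/\rho$ and $p=P_C(u)$. Then
\begin{equation}\label{proj}
x_1>0\ \Longrightarrow\ p_1>0,\qquad\qquad \|p-x\|<1/\rho\ \Longrightarrow\ p_3=H(p_1,p_2).
\end{equation}
For the first implication, suppose that $p_1=0$. The curve $s\mapsto(s,p_2,\max\{p_3,H(s,p_2)\})$ lies in $C$. It leaves $p$ with velocity $e_1$, because $H_s(0,p_2)=0$. Hence $0\ge\ip{u-p}{e_1}=(1+|\lambda_1|/\rho)x_1$. For the second implication, $h'\ge1$ gives $u_3<p_3$. So no point $p-\varepsilon e_3$ with $\varepsilon>0$ lies in $C$.

\smallskip\noindent\textit{Step 4: oscillation.}

\smallskip\noindent{\sc Claim.} \textit{Let $(s,y):[t_0,\infty)\to R$ be continuous with $s(t)>0$ and $s(t)\to0$. Suppose that $\varphi=\ln F(s,y)$ satisfies $\sup_{t'\ge t}\varphi(t')-\varphi(t)\to0$ as $t\to\infty$. Then every number in $[-1,1]$ is a cluster value of $y(\cdot)$.}

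\smallskip
Put $\theta=s^{-2}$ and $\theta_j=\pi/2+j\pi$. For large $j$, let $t_j$ be the first time at which $\theta=\theta_j$, and let $t_j'$ be the last time before $t_j$ at which $\theta=\theta_{j-1}$. Then $t_j'\to\infty$, and $\theta\ge\theta_{j-1}$ on $[t_j',t_j]$. At the ends of this interval, $\sin\theta$ takes the values $1$ and $-1$. Since $|y|\le1$, we have $y=\sin\theta$ at some time in the interval, and at that time $\varphi\le-\sqrt{\theta_{j-1}}$. Comparing with $\varphi(t_j)$, we obtain
\[
\ln\Big[1+\big(y(t_j)-(-1)^j\big)^2\Big]\le\sqrt{\theta_j}-\sqrt{\theta_{j-1}}+o(1)\longrightarrow0 .
\]
So $y(t_j)-(-1)^j\to0$, and the claim follows from the intermediate value theorem.

\smallskip
Now let $x^0\in\operatorname{int}C$ and $p(t)=x(t)+\eta\dot x(t)$. Since $\dot x_1\ge-x_1/\eta$, we have $x_1(t)>0$, and so $p_1(t)>0$ by \eqref{proj}. Lemma~\ref{basic}(c) and Step~2 give $p(t)-x(t)\to0$ and $p_1(t)\to0$. By \eqref{proj}, $p(t)$ lies on the graph of $H$ for large $t$. For such $t$, the value $F(p_1,p_2)=f(p)$ is nonincreasing by Lemma~\ref{basic}(b). The claim shows that every point of $C_*$ is a cluster point of $p(\cdot)$, hence of $x(\cdot)$. By Lemma~\ref{basic}(c), there are no other cluster points.
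\end{proof}

We next show that no other matrix admits such an example. Suppose first that $\lambda_2>0$. Put $\alpha=\lambda_2-\lambda_1$ and, for $\tau\in\R$,
\[
f_\tau(w)=f(w)+\alpha(w_1-\tau)^2,\qquad\psi(\tau)=\min_{w\in C}f_\tau(w).
\]
We have $\nabla^2f_\tau\succeq\lambda_2I+\alpha e_1e_1^\top$, so the minimizer $X(\tau)$ is unique. By Danskin's theorem, $\psi$ is $C^1$ and $\psi'(\tau)=2\alpha(\tau-X_1(\tau))$. For $w\in C$, the bound on the Hessian gives $f(w)-\psi(w_1)\ge\frac\alpha2(w_1-X_1(w_1))^2$. Therefore
\begin{equation}\label{psi}
\psi(w_1)\le f(w),\qquad\psi'(w_1)^2\le8\alpha\big(f(w)-\psi(w_1)\big)\qquad(w\in C).
\end{equation}

The classical \L ojasiewicz argument differentiates the square root of the energy above its limit. In the next lemma, the limit is replaced by the largest value of $\psi$ that is still to be visited.

\begin{lemma}\label{future}
Let $\lambda_2>0$. Let $p:\R_+\to C$ and $E:\R_+\to\R$ be locally Lipschitz with $f(p)\le E$. Suppose that there are constants $\beta,B>0$ and a measurable function $r\ge0$ such that
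\[
\dot E\le-\beta r^2\quad\text{and}\quad E-\psi(p_1)\le B^2r^2\quad\text{almost everywhere.}
\]
Then
\[
\int_0^\infty r\,dt\le\frac B\beta\Big(2\sqrt{E(0)-\psi(p_1(0))}+\sqrt{8\alpha}\,D\Big).
\]
\end{lemma}

\begin{proof}
Fix $T>0$. For $t\in[0,T]$, let $l(t)$ be the length of the interval $J(t)=p_1([t,T])$, and let $M(t)=\max_{J(t)}\psi$. Both $l$ and $M$ are Lipschitz and nonincreasing. Since $E$ is nonincreasing, \eqref{psi} gives $\psi(p_1(t))\le M(t)\le E(t)$. We claim that
\begin{equation}\label{M}
-\dot M\le\sqrt{8\alpha(E-M)}\,(-\dot l)\quad\text{almost everywhere.}
\end{equation}
Let $l$ and $M$ be differentiable at $t\in(0,T)$. We may assume that $\dot M(t)<0$. Then $M(t+\delta)<M(t)$ for all $\delta\in(0,T-t]$, which forces $M(t)=\psi(p_1(t))$. The subinterval $J(t+\delta)$ of $J(t)$ contains a point within $l(t)-l(t+\delta)$ of $p_1(t)$. Hence, as $\delta\downarrow0$,
\[
M(t)-M(t+\delta)\le\big(|\psi'(p_1(t))|+o(1)\big)\big(l(t)-l(t+\delta)\big).
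\]
By \eqref{psi}, $\psi'(p_1(t))^2\le8\alpha(E(t)-M(t))$. This proves \eqref{M}.

For $\varepsilon>0$, consider the nonnegative Lipschitz function $V=2\sqrt{E-M+\varepsilon}+\sqrt{8\alpha}\,l$. By \eqref{M},
\[
\dot V\le\frac{\dot E}{\sqrt{E-M+\varepsilon}}\le-\frac{\beta r^2}{\sqrt{B^2r^2+\varepsilon}}\quad\text{almost everywhere.}
\]
Integrate over $[0,T]$, use $l(0)\le D$, and let $\varepsilon\downarrow0$ and then $T\to\infty$.
\end{proof}

\begin{theorem}\label{T2}
If $\lambda_2>0$, then for every $\rho>0$,
\[
\LL(Q,\rho)\le9\Big(1+\frac{\|Q\|}\rho\Big)^{3/2}\sqrt{\frac\rho{\lambda_2}}.
\]
\end{theorem}

\begin{proof}
Let $\rho=\eta=1$ and $\kappa=1+\|Q\|$, so that $\|W\|\le\kappa$. By \eqref{VI}, for every $w\in C$,
\[
f_{p_1}(w)\ge f(p)-\kappa\|v\|\,\|w-p\|+\tfrac12\lambda_2\|w-p\|^2 .
\]
Thus $f(p)-\psi(p_1)$ is at most $\kappa^2\|v\|^2/(2\lambda_2)$, and also at most $\kappa D^2$. Since $\lambda_2\le\kappa^2$, the function $E$ of Lemma~\ref{basic}(c) satisfies
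\[
E-\psi(p_1)\le\min\Big\{\frac{\kappa^2}{\lambda_2}\|v\|^2,\ \frac32\kappa D^2\Big\}.
\]
Apply Lemma~\ref{future} with $r=\|v\|$, $\beta=3/4$ and $B=\kappa/\sqrt{\lambda_2}$. As $\alpha\le2\kappa$, the length is at most $\frac43(\sqrt6+4)\kappa^{3/2}\lambda_2^{-1/2}D$, and $\frac43(\sqrt6+4)<9$.
\end{proof}

For convex $f$ we need a length bound for curves that are self-contracted outside an exceptional set of times. The case $S=\emptyset$ of the next lemma is due to Manselli and Pucci \cite{MP}. We reduce the general case to the $\lambda$-curves of Daniilidis, Deville and Durand-Cartagena \cite{DDD}, and include a version of their argument to obtain a uniform constant.

\begin{lemma}\label{selfc}
Let $\gamma:[0,T]\to\R^n$ be Lipschitz and let $S\subset[0,T]$ be measurable. Suppose that $\ip{\dot\gamma(t)}{\gamma(t')-\gamma(t)}\ge0$ for almost every $t\notin S$ and all $t'\in[t,T]$. Then, with $c_n$ depending only on $n$,
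\[
\int_0^T\|\dot\gamma\|\,dt\le c_n\Big(\diam\gamma([0,T])+\int_S\|\dot\gamma\|\,dt\Big).
\]
\end{lemma}

\begin{proof}
Put $b(t)=\int_{S\cap[0,t]}\|\dot\gamma\|$, $\mu=1/(2n+4)$ and $\Gamma=(\gamma,b/\mu)\in\R^{n+1}$. Let $t_1\le t_2\le t_3$ and $d_i=\Gamma(t_i)-\Gamma(t_1)$. On $[0,t_3]$, the derivative of $\|\Gamma(\cdot)-\Gamma(t_3)\|$ is at most $\dot b$ almost everywhere. Therefore $\|d_2-d_3\|\le\|d_3\|+\mu\|d_2\|$. By squaring and by the triangle inequality, respectively, we get
\begin{equation}\label{lam}
\ip{d_2}{d_3}\ge-\mu\|d_2\|\,\|d_3\|,\qquad\|d_3\|\ge\tfrac14\|d_2\|.
\end{equation}

Fix $t_1$, and normalize the nonzero vectors $\Gamma(t)-\Gamma(t_1)$ with $t>t_1$. By Carath\'eodory's theorem and \eqref{lam}, every convex combination of these unit vectors has squared norm at least $\frac1{n+2}-\mu=\mu$. By separation, some unit vector has scalar product at least $\sqrt\mu$ with all of them. Let $\mathcal N$ be a fixed finite $\frac12\sqrt\mu$-net of the unit sphere. Then some $\omega\in\mathcal N$ satisfies
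\[
\ip\omega{\Gamma(t)-\Gamma(t_1)}\ge\tfrac12\sqrt\mu\,\|\Gamma(t)-\Gamma(t_1)\|\quad\text{for all }t\ge t_1 .
\]
All the functions $m_\omega(t)=\min_{t'\in[t,T]}\ip\omega{\Gamma(t')}$, $\omega\in\mathcal N$, are nondecreasing. Together with the second inequality in \eqref{lam}, this yields
\[
\tfrac18\sqrt\mu\,\|\Gamma(t_2)-\Gamma(t_1)\|\le\sum_{\omega\in\mathcal N}\big(m_\omega(t_2)-m_\omega(t_1)\big).
\]
Summing over partitions, we see that the length of $\Gamma$ is at most $8\mu^{-1/2}|\mathcal N|\diam\Gamma([0,T])$. Finally, $\diam\Gamma([0,T])\le\diam\gamma([0,T])+b(T)/\mu$.
\end{proof}

\begin{theorem}\label{T3}
If $\lambda_1\ge0$, then $\LL(Q,\rho)\le K_n\ln(2+\lambda_n/\rho)$ for every $\rho>0$, where $K_n$ depends only on $n$.
\end{theorem}

\begin{proof}
Let $\rho=\eta=1$. Let $\Pi$ be the orthogonal projection onto the span of those $e_i$ with $\lambda_i\le1/2$. Put
\[
\gamma=(W\Pi)^{1/2}x,\qquad S=\big\{t\ge0\ \big|\ \|\Pi v\|^2<\ip{Qv}v\big\}.
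\]
Then
\begin{equation}\label{split}
\tfrac12\|\Pi v\|^2\le\|\dot\gamma\|^2\le\|v\|^2\le\|\Pi v\|^2+2\ip{Qv}v .
\end{equation}
Let $t'\ge t$, $v=v(t)$ and $d=p(t')-p(t)$. As $f(p(t'))\le f(p(t))$, inequality \eqref{VI} gives $\ip{Wv}d\ge\frac12\ip{Qd}d$. Since $|1-\lambda_i|\le\lambda_i$ for $\lambda_i>1/2$, it follows that
\[
\ip{W\Pi v}d\ge\sum_{\lambda_i>1/2}\Big(\frac{\lambda_i}2d_i^2-(1-\lambda_i)v_id_i\Big)\ge-\sum_{\lambda_i>1/2}\frac{(1-\lambda_i)^2}{2\lambda_i}v_i^2\ge-\frac12\ip{Qv}v .
\]
Adding $\ip{W\Pi v}v\ge\frac12\|\Pi v\|^2$, we obtain $\ip{W\Pi v}{p(t')-x(t)}\ge0$ for $t\notin S$. By \eqref{voc}, the curve $\gamma$ satisfies the hypothesis of Lemma~\ref{selfc} on every interval $[0,T]$. Outside $S$, \eqref{split} gives $\|v\|^2\le6\|\dot\gamma\|^2$. Hence
\begin{equation}\label{good}
\int_0^\infty\|v\|\,dt\le\int_S\|v\|\,dt+\sqrt6\,c_n\Big(D+\int_S\|v\|\,dt\Big).
\end{equation}

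To estimate the integral over $S$, put $N=\ip{(I+Q)v}v^{1/2}$. With $\dot p=\dot v+v$, the inequality in Lemma~\ref{basic}(b) reads $\ip{\dot v+Qv}{\dot v+v}\le0$. So $N\dot N\le-\ip{Qv}v$ almost everywhere, and $N$ is nonincreasing. On $S$, \eqref{split} gives $0<N^2\le4\ip{Qv}v$, whence $\dot N\le-N/4$. Since $\|v\|\le\min\{D,N\}$ and $N(0)\le D\sqrt{1+\lambda_n}$, we conclude that
\[
\int_S\|v\|\,dt\le4\int_0^{N(0)}\frac{\min\{D,r\}}r\,dr\le\big(4+2\ln(1+\lambda_n)\big)D .
\]
Inserting this in \eqref{good} completes the proof.
\end{proof}

The three theorems combine into a characterization.

\begin{corollary}\label{cor}
Let $n\ge3$ and $\rho,\eta>0$. The following properties are equivalent.
\begin{itemize}
\item[{\rm(a)}] $\lambda_1\ge0$ or $\lambda_2>0$.
\item[{\rm(b)}] $\LL(Q,\rho)<+\infty$.
\item[{\rm(c)}] For every $q$, every compact convex set $C$ and every $x^0\in C$, the trajectory of \eqref{DS} converges to a KKT point.
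\end{itemize}
\end{corollary}

\begin{proof}
By Theorems~\ref{T2} and~\ref{T3}, (a) implies (b). By Lemma~\ref{approx} and Lemma~\ref{basic}(c), (b) implies (c). By Theorem~\ref{T1}, (c) implies (a).
\end{proof}

The discrete scheme has the same threshold. Its convex case is known \cite{BD,DDDL}.

\begin{theorem}\label{T4}
Let $n\ge3$ and $\rho>\max\{0,\lambda_n\}$. Then Theorem~\ref{T1}, with the same $q$ and $C$, and Corollary~\ref{cor} remain true when trajectories are replaced by the sequences \eqref{DCA} and length by $\sum_k\|x^{k+1}-x^k\|$.
\end{theorem}

\begin{proof}
Normalize $\rho=1$, and put $\beta=1-\max\{0,\lambda_n\}>0$ and $v^k=x^{k+1}-x^k$. Let $x(\cdot)$ be the polygonal curve with $x(k)=x^k$, and let $r=\|\dot x\|$. The projection inequality gives $\ip{\nabla f(x^k)}{v^k}\le-\|v^k\|^2$, so
\begin{equation}\label{desc}
\frac d{dt}f(x(t))\le-\beta r(t)^2\quad\text{for noninteger }t.
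\end{equation}
Hence $v^k\to0$, and all cluster points lie in $C_*$. Also, \eqref{VI} holds with $p=x^{k+1}$ and $v=v^k$. The proof of Lemma~\ref{approx} carries over, with induction on $k$ in place of Gronwall's inequality. It remains to bound the length under condition (a) of the corollary, and to prove assertion (c) of Theorem~\ref{T1}.

\smallskip\noindent\textbf{Case 1: $\lambda_1\ge0$.} By \eqref{VI} and \eqref{desc}, $\ip{Wv^k}{x(t')-x^{k+1}}\ge0$ for $t'\ge k+1$. Since $W$ is positive definite, Lemma~\ref{selfc} applies to $\gamma=W^{1/2}x$ with $S=\emptyset$.

\smallskip\noindent\textbf{Case 2: $\lambda_2>0$.} Put $p(t)=x(t+1)$ and $E(t)=f(p(t))+\beta\int_t^{t+1}r^2$. By \eqref{desc}, $\dot E\le-\beta r^2$. Let $t\in(k,k+1)$, so that $r=\|v^k\|$. Nonexpansiveness of $P_C$ gives $\|p(t)-x^{k+1}\|\le\|v^{k+1}\|\le\|W\|r$. Thus
\[
E(t)\le f(x^{k+1})+\beta(1+\|W\|^2)r^2 .
\]
By \eqref{VI}, for every $w\in C$,
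\[
f_{p_1(t)}(w)\ge f(x^{k+1})-(1+2\alpha)\|W\|\,r\,\|w-x^{k+1}\|+\tfrac12\lambda_2\|w-x^{k+1}\|^2 .
\]
So $E-\psi(p_1)\le B^2r^2\le B^2D^2$, where $B$ depends only on $Q$. By continuity, the bound $B^2D^2$ also holds at $t=0$. Lemma~\ref{future} now bounds the length by a constant times $D$.

\smallskip\noindent\textbf{Case 3: $\lambda_1<0$ and $\lambda_2\le0$.} Take the problem of Theorem~\ref{T1}, where again we may assume $n=3$, and write $x^k=(s_k,y_k,z_k)$. By \eqref{proj} and Step~2, $s_k>0$, $s_k\to0$, and $x^k$ lies on the graph of $H$ for large $k$. For such $k$, \eqref{fF} and \eqref{desc} show that $F(s_k,y_k)$ is nonincreasing and that $\|v^k\|^2=O(e^{-1/s_k})$. As $\|\nabla\ln F\|=O(s^{-3})$, the oscillation of $\ln F$ on the segment from $(s_k,y_k)$ to $(s_{k+1},y_{k+1})$ tends to $0$. So the claim of Step~4 applies to the polygonal curve. Since $v^k\to0$, this curve and the sequence have the same cluster points.
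\end{proof}

\begin{remark}
Theorem~\ref{T1} covers $Q=\operatorname{diag}(-1,0,0)$, for which $C_*$ is a line segment. The trajectories approach the connected KKT set, as they do in \cite{Thieu}, and no smaller closed set attracts them. The feasible set is not polyhedral. For polytopes, the conclusion concerns length: on the polytopes $C_j$ of Lemma~\ref{approx}, the length tends to infinity for every $x^0\in\operatorname{int}C$ and every $\rho$.
\end{remark}

\begin{remark}
If $\lambda_1\ge0$ or $\lambda_2>0$, then every bounded trajectory on an unbounded closed convex set also has finite length. Indeed, intersecting the set with a ball that contains all the points $x(t)$ and $p(t)$ does not change the trajectory.
\end{remark}

\section{Examples}\label{S4}

We now show that the factor $\lambda_2^{-1/2}$ in Theorem~\ref{T2} and the logarithm in Theorem~\ref{T3} are both necessary. In each case we prescribe a planar curve and build feasible sets whose trajectories approximate it. The construction uses the standard recovery of a convex function from its subgradients; cf.\ \cite[Section~24]{Rock}.

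\begin{lemma}\label{real}
Let $n\ge3$ and $Q'=\operatorname{diag}(\lambda_i,\lambda_j)$ with $i\ne j$. Let $\xi:[0,T]\to\R^2$ be smooth, and put $\zeta=\xi+\dot\xi$ and $\nu=-\dot\xi-Q'\xi$. Suppose that $\xi$ and $\zeta$ take values in $U=[-2,2]^2$ and that
\begin{equation}\label{cyc}
\int_t^{t'}\ip{\nu(\sigma)-\nu(t)}{\dot\zeta(\sigma)}\,d\sigma\ge0\quad\text{for all }t,t'\in[0,T].
\end{equation}
Then $\LL(Q,1)\ge\frac16\int_0^T\|\dot\xi\|\,dt$.
\end{lemma}

\begin{proof}
Define a convex function on $\R^2$ by
\[
g(w)=\max_{t\in[0,T]}\Big(\int_0^t\ip\nu{\dot\zeta}\,d\sigma+\ip{\nu(t)}{w-\zeta(t)}\Big).
\]
By \eqref{cyc}, for $w=\zeta(t')$ the maximum is attained at $t=t'$. So $\nu(t')\in\partial g(\zeta(t'))$. For $w\in U$, let $Y(w)$ be the minimizer over $U$ of the strongly convex function
\begin{equation}\label{prox}
\hat w\mapsto\tfrac12\|\hat w-(I-Q')w\|^2+g(\hat w).
\end{equation}
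The map $Y$ is Lipschitz. Since $(I-Q')\xi-\zeta=\nu$, we have $Y(\xi)=\zeta$, that is, $\dot\xi=Y(\xi)-\xi$.

Choose a third index $k$, and denote the points of the span of $e_i,e_j,e_k$ by $(w,z)$. For $\Lambda>0$, let
\[
q=\Lambda e_k,\qquad C_\Lambda=\big\{(w,z)\ \big|\ w\in U,\ g(w)\le\Lambda z\le\max\nolimits_Ug\big\}.
\]
Let $\rho=\eta=1$. At $(w,z)\in C_\Lambda$, the projection in \eqref{DS} is the minimizer $(\hat w,\hat z)$ over $C_\Lambda$ of
\[
\tfrac12\|\hat w-(I-Q')w\|^2+\Lambda\hat z+\tfrac12\big(\hat z-(1-\lambda_k)z\big)^2 .
\]
The last term is uniformly $O(\Lambda^{-2})$ as $\Lambda\to\infty$. So $\hat w$ minimizes \eqref{prox} up to $O(\Lambda^{-2})$, and strong convexity gives $\hat w=Y(w)+O(\Lambda^{-1})$. Start \eqref{DS} at a point of $C_\Lambda$ with $w=\xi(0)$. By Gronwall's inequality, the $w$-component of the trajectory tends to $\xi$ uniformly on $[0,T]$ as $\Lambda\to\infty$. Also, $\diam C_\Lambda\to4\sqrt2<6$. The assertion follows from Lemma~\ref{approx} and the lower semicontinuity of length.
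\end{proof}

In both examples we normalize $\rho=1$ and write $\delta=t'-t$. We use the elementary inequality $\int_0^N|\cos t|\,dt\ge N/2$ for $N\ge0$.

\subsection{First example}

A slow zigzag shows how the length blows up near the threshold.

\begin{example}
Let $n\ge3$, $\lambda_1<0<\lambda_2$ and $Q'=\operatorname{diag}(\lambda_1,\lambda_2)$. Fix $0<N<\sqrt{|\lambda_1|/\lambda_2}$. For $0<\varepsilon\le\min\{1,N\}$, put
\[
\xi(t)=\big(\varepsilon t/N,\ \sin\varepsilon t\big),\qquad T=N/\varepsilon .
\]
Then $\xi$ and $\zeta$ stay in $U$, and
\[
\dot\nu_1=|\lambda_1|\varepsilon/N,\qquad\dot\zeta_1=\varepsilon/N,\qquad|\dot\nu_2|\le\varepsilon(\lambda_2+\varepsilon),\qquad|\dot\zeta_2|\le\varepsilon(1+\varepsilon).
\]
The integral in \eqref{cyc} is therefore at least
\[
\frac{\varepsilon^2\delta^2}2\Big(\frac{|\lambda_1|}{N^2}-(\lambda_2+\varepsilon)(1+\varepsilon)\Big),
\]
which is nonnegative for small $\varepsilon$. The length of $\xi$ is at least $N/2$. The ratio $|\lambda_1|/\lambda_2$ is unchanged by the normalization, so Lemma~\ref{real} gives
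\[
\LL(Q,\rho)\ge\frac1{12}\sqrt{\frac{|\lambda_1|}{\lambda_2}}\quad\text{for every }\rho>0.
\]
By Theorem~\ref{T2}, $\LL(Q,\rho)$ has exact order $\lambda_2^{-1/2}$ as $\lambda_2\downarrow0$ with $\lambda_1$, $\|Q\|$ and $\rho$ fixed.
\end{example}

\subsection{Second example}

A small $\rho$ can produce many oscillations even in a convex program.

\begin{example}
Let $n\ge3$, $\lambda_1=0$ and $\kappa=\lambda_n/\rho>36$. After normalization, take $Q'=\operatorname{diag}(\kappa,0)$ and
\[
\mu=\frac9\kappa,\qquad T=\frac12\ln\frac\kappa{36},\qquad\xi(t)=\big(e^{-t}+\mu e^t,\ \sin t\big).
\]
Then
\[
\zeta(t)=\big(2\mu e^t,\ \sin t+\cos t\big),\qquad\nu(t)=\big(-(\kappa-1)e^{-t}-(\kappa+1)\mu e^t,\ -\cos t\big).
\]
On $[0,T]$ we have $\mu e^t\le e^{-t}/4$. So $\xi$ and $\zeta$ stay in $U$, and $\dot\nu_1\ge\frac\kappa2e^{-t}$. For either sign of $\delta$, the first coordinate contributes to \eqref{cyc} at least
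\[
\int_t^{t'}\frac\kappa2\big(e^{-t}-e^{-\sigma}\big)\,2\mu e^\sigma\,d\sigma=9\big(e^\delta-1-\delta\big)\ge3\min\{\delta^2,|\delta|\}.
\]
The contribution of the second coordinate has absolute value at most
\[
\sqrt2\,|\delta|\min\{|\delta|,2\}\le3\min\{\delta^2,|\delta|\}.
\]
Thus \eqref{cyc} holds. The length of $\xi$ is at least $T/2$, so
\[
\LL(Q,\rho)\ge\frac1{24}\ln\frac{\lambda_n}{36\rho}.
\]
By Theorem~\ref{T3}, $\LL(Q,\rho)$ has exact order $\ln(1/\rho)$ as $\rho\downarrow0$, for every singular positive semidefinite $Q\ne0$ with $n\ge3$.
\end{example}

\section{Concluding Remarks}\label{S5}

In dimension at least three, the condition ``$\lambda_1\ge0$ or $\lambda_2>0$'' is necessary and sufficient for a length bound on polytopes that is independent of the number of constraints. It is also necessary and sufficient for convergence on all compact convex sets and for all linear terms. Both statements hold for \eqref{DS} with any $\rho>0$, and for DCA with $\rho>\max\{0,\lambda_n\}$.

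When $\lambda_1<0<\lambda_2$, our bounds match in $\lambda_2$ but not in $\rho$, and the order of $\LL(Q,\rho)$ as $\rho\downarrow0$ remains open. We have not tried to optimize the constant $K_n$ of Theorem~\ref{T3}. One may also ask whether the second dynamical system of \cite{PTY} has the same threshold.

\begin{thebibliography}{99}\small

\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, \emph{SIAM J. Optim.} 16 (2005).

\bibitem{Antipin} A. S. Antipin, Minimization of convex functions on convex sets by means of differential equations, \emph{Differential Equations} 30 (1994).

\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, \emph{Math. Program.} 137 (2013).

\bibitem{BD} A. B\"ohm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, \emph{J. Convex Anal.} 29 (2022).

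\bibitem{Bolte} J. Bolte, Continuous gradient projection method in Hilbert spaces, \emph{J. Optim. Theory Appl.} 119 (2003).

\bibitem{BCP} J. Bolte, C. W. Combettes, E. Pauwels, The iterates of the Frank-Wolfe algorithm may not converge, \emph{Math. Oper. Res.} 49 (2024).

\bibitem{BC} R. I. Bo\c t, E. R. Csetnek, A forward-backward dynamical approach to the minimization of the sum of a nonsmooth convex with a smooth nonconvex function, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, \emph{J. Geom. Anal.} 25 (2015).

\bibitem{DDD} A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, \emph{J. Optim. Theory Appl.} 182 (2019).

\bibitem{HR} J. K. Hale, G. Raugel, Convergence in gradient-like systems with applications to PDE, \emph{Z. Angew. Math. Phys.} 43 (1992).

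\bibitem{Hopfield} J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, \emph{Proc. Natl. Acad. Sci. USA} 81 (1984).

\bibitem{LT} Z.-Q. Luo, P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, \emph{SIAM J. Optim.} 2 (1992).

\bibitem{MP} P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, \emph{Geom. Dedicata} 38 (1991).

\bibitem{Niu} Y.-S. Niu, Continuous-time dynamics of the difference-of-convex algorithm, arXiv:2604.06926 (2026).

\bibitem{PdM} J. Palis, W. de Melo, \emph{Geometric Theory of Dynamical Systems}, Springer, 1982.

\bibitem{PTY} M. Pappalardo, N. N. Thieu, N. D. Yen, Solving indefinite quadratic programs by dynamical systems: preliminary investigations, preprint (2025).

\bibitem{PLA} T. Pham Dinh, H. A. Le Thi, F. Akoa, Combining DCA and interior point techniques for large-scale nonconvex quadratic programming, \emph{Optim. Methods Softw.} 23 (2008).

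\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Thieu} N. N. Thieu, Dynamical systems and nonconvex quadratic programs, arXiv:2609.06088 (2026).

\bibitem{Tuan} H. N. Tuan, Linear convergence of a type of iterative sequences in nonconvex quadratic programming, \emph{J. Math. Anal. Appl.} 423 (2015).

\end{thebibliography}
\end{document}
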